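\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,xspace}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\NE}{\textnormal{\textsc{ne}}}
\newcommand{\PL}{\ensuremath{\mathrm{PL}}\xspace}
\newcommand{\PLNE}{\ensuremath{\mathrm{PL}(\NE)}\xspace}
\newcommand{\VAL}[1]{\ensuremath{\mathrm{VAL}[#1]}}
\newcommand{\SAT}[1]{\ensuremath{\mathrm{SAT}[#1]}}
\newcommand{\MC}[1]{\ensuremath{\mathrm{MC}[#1]}}
\newcommand{\NCone}{\ensuremath{\mathrm{NC}^1}\xspace}
\renewcommand{\phi}{\varphi}

\title{The Complexity of Propositional Logic with Nonemptiness, by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Propositional Logic with Nonemptiness}
\authorrunning{}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Anttila, Kontinen, and Yang proved that for propositional logic with the nonemptiness atom $\NE$, model checking is in $\mathrm{P}$, while satisfiability and validity over nonempty teams are $\mathrm{NP}$-complete and $\mathrm{coNP}$-complete, respectively. We derive all three results from one short induction, which expresses truth in a team by means of polynomially many classical formulas of polynomial size. No fixed-point construction or closure property is needed. The same lemma shows that entailment between two formulas is $\mathrm{coNP}$-complete, and that model checking is in \NCone when formulas are written in infix notation and teams as tables.
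\end{abstract}

\section{Introduction}\label{sec:intro}

In team semantics, which goes back to Hodges \cite{hodges} and V\"a\"an\"anen \cite{vaananen}, a propositional formula is evaluated in a set of valuations, called a \emph{team}. A disjunction holds in a team if the team is the union of two subteams, one for each disjunct. Evaluating a formula therefore seems to call for a search through exponentially many splits.

The logic \PLNE \cite{yangvaananen} is obtained from classical propositional logic \PL by adding an atom $\NE$, which says that the team has at least one member. It underlies Aloni's account of free-choice inferences \cite{aloni}, and it expresses exactly the convex union-closed team properties \cite{convex}. Its complexity was first studied by Anttila, Kontinen, and Yang \cite{aky}. Their main result is that the model-checking problem (MC) is in P and that, over nonempty teams, the satisfiability problem (SAT) is NP-complete and the validity problem (VAL) is coNP-complete.

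Each upper bound has its own argument in \cite{aky}. For MC, following the treatment of inclusion logic in \cite{hella}, subformulas are labelled with teams, and the labels are refined in alternating bottom-up and top-down passes until they stabilize. Termination, soundness, and completeness are proved by separate inductions. For SAT, another induction uses convexity to obtain small models. For VAL, a further induction and union closure yield a characterization of the valid formulas.

We replace all of these arguments by Lemma~\ref{lem:main}. From a formula $\phi$ we compute, in polynomial time, a classical formula $\phi^f$ and a set $R(\phi)$ of classical formulas. The lemma says that a team satisfies $\phi$ exactly when \emph{all} of its members satisfy $\phi^f$ and each formula in $R(\phi)$ is satisfied by \emph{some} member. The three problems then become questions about single valuations, and the only outside result needed to classify them is the Cook--Levin theorem. Table~\ref{tab:proofs} compares the two proofs. The lemma also answers two questions raised in \cite[Section~6]{aky}: entailment between two formulas is coNP-complete, and the bound for MC improves to \NCone (for formulas in infix notation and teams given as tables).

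\begin{table}[t]
\centering
\begin{tabular}{c|l|l}
\hline
Problem & Argument in \cite{aky} & Argument from Lemma~\ref{lem:main}\\
\hline
MC & fixed point of labellings & classical evaluation [Prop.~\ref{prop:mc}]\\
SAT & convexity, small models, MC & classical satisfiability [Prop.~\ref{prop:sat}]\\
VAL & union closure, subformula analysis & one tautology test [Prop.~\ref{prop:val}]\\
\hline
\end{tabular}
\smallskip
\caption{How the upper bounds for \PLNE are obtained.}
\label{tab:proofs}
\end{table}

The ingredients of the lemma come from work on expressive power. The formula $\phi^f$ is the familiar \emph{flattening} \cite{vaananen,anttila}, which \cite{aky} uses for VAL. The idea of splitting a team according to the flattenings of the two disjuncts is due to Galliani, who used it for first-order logic with upwards closed atoms such as $\NE$; see \cite{galliani1} and, in particular, the proof of \cite[Lemma~8]{galliani2}. L\"uck \cite{luck1,luck2} eliminated the split disjunction from team logics with Boolean negation, obtaining Boolean disjunctions of conditions of the all/some form above. The disjunction step of our lemma is an equivalence of the kind used in that elimination, and we do not claim it as new. What we add is the observation that for \PLNE one such condition suffices, that it has polynomial size, and that this fact alone gives the complexity results. The lemma is proved here directly from the semantics.

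Section~\ref{sec:prelim} contains the definitions and the lemma. Sections~\ref{sec:mc}, \ref{sec:sat}, and~\ref{sec:val} apply it to model checking, satisfiability, and validity, which completes the proof of the result of \cite{aky}. The two additional results are in Section~\ref{sec:further}, and Section~\ref{sec:conclusion} discusses the scope of the method.

\section{Preliminaries}\label{sec:prelim}

Our syntax and semantics are those of \cite{aky}.

\begin{definition}[Syntax]
With $p$ ranging over a countably infinite set of variables, the formulas of \PLNE are given by
\[\phi::=p\mid\neg p\mid\bot\mid\top\mid\NE\mid(\phi\wedge\phi)\mid(\phi\vee\phi).\]
The formulas without $\NE$ are called \emph{classical}, and they form the logic \PL.
\end{definition}

The \emph{classical literals} are $p$, $\neg p$, $\bot$, and $\top$. The length of $\phi$ is $|\phi|$, and its set of variables is $\mathsf{P}(\phi)$. For a valuation $v$ and a classical formula $\alpha$, the notation $v\models\alpha$ has its ordinary truth-table meaning. A \emph{team} is a set of valuations with a common domain, which is always assumed to contain the variables of the formulas under discussion.

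\begin{definition}[Semantics]
Truth in a team $t$ is determined by the clauses
\begin{align*}
&t\models p &&\text{iff} &&v(p)=1\text{ for every }v\in t;\\
&t\models\neg p &&\text{iff} &&v(p)=0\text{ for every }v\in t;\\
&t\models\bot &&\text{iff} &&t=\emptyset;\\
&t\models\top && &&\text{for every }t;\\
&t\models\NE &&\text{iff} &&t\neq\emptyset;\\
&t\models\psi\wedge\chi &&\text{iff} &&t\models\psi\text{ and }t\models\chi;\\
&t\models\psi\vee\chi &&\text{iff} &&t=s\cup u\text{ for some teams }s\models\psi\text{ and }u\models\chi.
\end{align*}
\end{definition}

The teams $s$ and $u$ in the last clause may overlap. This will allow us to send each valuation to every disjunct that can accept it. The next definition records what a valuation must satisfy in order to be accepted, and what it must satisfy in order to reach a given occurrence of $\NE$.

\begin{definition}[Flattening and requirements]\label{def:req}
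The \emph{flattening} $\phi^f$ is $\phi$ with every $\NE$ replaced by $\top$. The set $R(\phi)$ of \emph{requirements} of $\phi$ is the following set of classical formulas:
\begin{align*}
R(\ell)&:=\emptyset\quad\text{for a classical literal }\ell;\\
R(\NE)&:=\{\top\};\\
R(\psi\wedge\chi)&:=R(\psi)\cup R(\chi);\\
R(\psi\vee\chi)&:=\{\psi^f\wedge\beta\mid\beta\in R(\psi)\}\cup\{\chi^f\wedge\beta\mid\beta\in R(\chi)\}.
\end{align*}
\end{definition}

Thus each occurrence of $\NE$ contributes one requirement: the conjunction of $\top$ with the flattenings of all the disjuncts that contain this occurrence. For example, the requirements of
\[\bigl(p\wedge((q\wedge\NE)\vee r)\bigr)\vee(\neg p\wedge\NE)\]
are, up to classical equivalence, $p\wedge q$ and $\neg p$. In general there are at most $|\phi|$ requirements, each of length $O(|\phi|^2)$. The same bounds hold at every step of the recursion, so \emph{$\phi^f$ and $R(\phi)$ are computable in polynomial time}. For classical $\alpha$ we have $\alpha^f=\alpha$ and $R(\alpha)=\emptyset$.

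\begin{lemma}\label{lem:main}
For every $\phi\in\PLNE$ and every team $t$, we have $t\models\phi$ iff
\begin{enumerate}
\item[(a)] every $v\in t$ satisfies $\phi^f$, and
\item[(b)] every $\beta\in R(\phi)$ is satisfied by some $v\in t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $\phi$, for all teams at once.\footnote{In a variant of the syntax mentioned in \cite{aky}, any classical $\alpha$ may be negated, with $t\models\neg\alpha$ iff no $v\in t$ has $\{v\}\models\alpha$. To cover it, put $R(\neg\alpha):=\emptyset$. The induction hypothesis gives $\{v\}\models\alpha$ iff $v\models\alpha$, so $\neg\alpha$ is handled like a classical literal.}
\begin{itemize}
\item $\phi$ is a classical literal. Then (a) is the semantic clause for $\phi$, and (b) is vacuous.
\item $\phi=\NE$. Then (a) always holds, and (b) says that $t\neq\emptyset$.
\item $\phi=\psi\wedge\chi$. Each of (a) and (b) holds for $\phi$ iff it holds for both $\psi$ and $\chi$, so the induction hypothesis gives the claim.
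\item $\phi=\psi\vee\chi$. Suppose that $t=s\cup u$ with $s\models\psi$ and $u\models\chi$, and apply the induction hypothesis. All members of $s$ satisfy $\psi^f$ and all members of $u$ satisfy $\chi^f$, which gives (a). Each $\beta\in R(\psi)$ is satisfied by a member of $s$, and this member satisfies $\psi^f\wedge\beta$. Together with the same argument for $\chi$ and $u$, this gives (b).

Conversely, assume (a) and (b), and put
\[s:=\{v\in t\mid v\models\psi^f\},\qquad u:=\{v\in t\mid v\models\chi^f\}.\]
By (a), $t=s\cup u$. All members of $s$ satisfy $\psi^f$. For each $\beta\in R(\psi)$, condition (b) provides a member of $t$ satisfying $\psi^f\wedge\beta$, that is, a member of $s$ satisfying $\beta$. So $s\models\psi$ by the induction hypothesis. Symmetrically $u\models\chi$, and hence $t\models\phi$.\qed
\end{itemize}
\end{proof}

We will also use the Cook--Levin theorem \cite{cook,levin}: deciding whether a classical formula is satisfied by some valuation is NP-complete and, dually, deciding whether it is a tautology is coNP-complete.

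\section{Model-Checking Problem}\label{sec:mc}

An instance of $\MC{\PLNE}$ consists of a formula $\phi$ and an explicitly listed finite team $t$, and the question is whether $t\models\phi$.

\begin{proposition}\label{prop:mc}
$\MC{\PLNE}$ is decidable in polynomial time.
\end{proposition}

\begin{proof}
Compute $\phi^f$ and $R(\phi)$, evaluate each of these classical formulas under each $v\in t$, and check conditions (a) and (b) of Lemma~\ref{lem:main}.\qed
\end{proof}

\section{Satisfiability Problem}\label{sec:sat}

As in \cite{aky}, $\SAT{\PLNE}$ asks whether a given formula is \emph{satisfiable}, meaning true in some nonempty team.

\begin{proposition}\label{prop:sat}
$\SAT{\PLNE}$ is complete for $\mathrm{NP}$.
\end{proposition}

\begin{proof}
We claim that $\phi$ is satisfiable iff for each $\beta\in R(\phi)\cup\{\top\}$ there is a valuation $v_\beta$ on $\mathsf{P}(\phi)$ with $v_\beta\models\phi^f\wedge\beta$. Indeed, by Lemma~\ref{lem:main}, a nonempty team satisfying $\phi$ contains a model of each $\phi^f\wedge\beta$. Conversely, the valuations $v_\beta$ form a nonempty team that meets (a) and (b).

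The list of the $v_\beta$ is a certificate of polynomial size that can be checked in polynomial time, so the problem is in NP. For classical $\phi$ the criterion is ordinary satisfiability, so the problem is NP-hard.\qed
\end{proof}

\section{Validity Problem}\label{sec:val}

Again as in \cite{aky}, $\VAL{\PLNE}$ asks whether a given formula is \emph{valid}, meaning true in every nonempty team.

\begin{proposition}\label{prop:val}
$\VAL{\PLNE}$ is complete for $\mathrm{coNP}$.
\end{proposition}

\begin{proof}
We claim that $\phi$ is valid iff $\alpha:=\phi^f\wedge\bigwedge R(\phi)$ is a tautology, where $\bigwedge\emptyset:=\top$. By Lemma~\ref{lem:main}, $\{v\}\models\phi$ iff $v\models\alpha$, so $\alpha$ is a tautology if $\phi$ is valid. Conversely, if $\alpha$ is a tautology, then every nonempty team meets (a) and (b).

As $\alpha$ is computable in polynomial time, the problem is in coNP. For classical $\phi$ the criterion says that $\phi$ is a tautology, so the problem is coNP-hard.\qed
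\end{proof}

\section{Further Consequences}\label{sec:further}

The main result of \cite{aky} is now proved, and we turn to two questions left open there. The \emph{entailment problem} asks, given $\phi$ and $\psi$, whether every team satisfying $\phi$ also satisfies $\psi$.

\begin{proposition}\label{prop:ent}
The entailment problem of \PLNE is complete for $\mathrm{coNP}$.
\end{proposition}

\begin{proof}
A formula is valid iff $\NE$ entails it, so Proposition~\ref{prop:val} gives hardness.

For membership, suppose that $t\models\phi$ and $t\not\models\psi$. Form $s\subseteq t$ by choosing one model of each $\beta\in R(\phi)$, together with one valuation falsifying $\psi^f$ if $t$ contains any. Then $s\models\phi$ by Lemma~\ref{lem:main}. If $t$ violates (a) for $\psi$, then so does $s$, by construction. If $t$ violates (b) for $\psi$, then so does every subteam of $t$. Hence $s\not\models\psi$. Restricting the valuations to $\mathsf{P}(\phi)\cup\mathsf{P}(\psi)$ affects neither (a) nor (b). A failure of entailment is therefore certified by a team of at most $|\phi|+1$ valuations on these variables, and Proposition~\ref{prop:mc} checks the certificate in polynomial time.\qed
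\end{proof}

The second question is whether the bound for model checking can be lowered. We write \NCone for logtime-uniform \NCone, that is, ALOGTIME. We use Buss's theorem that variable-free Boolean formulas in infix notation can be evaluated in \NCone \cite{buss}. We also use the standard facts that \NCone circuits can count the ones in a string, can simulate uniform polynomial-size circuits of constant depth and unbounded fan-in, and are closed under composition (see \cite{bis}).

\begin{proposition}\label{prop:nc}
Let formulas be written in fully parenthesized infix notation, and teams as $0/1$-tables whose columns are headed by the variables. Then $\MC{\PLNE}$ is in \NCone.
\end{proposition}

\begin{proof}
We compose three stages, each consisting of polynomially many \NCone computations run in parallel.

First, by counting parentheses, find the intervals of the input that are occurrences of subformulas of $\phi$ (treating $\neg p$ as indivisible). Such an occurrence is a disjunct iff it is adjacent to a symbol $\vee$.

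Second, for each occurrence $\psi$ and each row $v$, replace the classical literals of $\psi$ by their values under $v$, looked up in the table, and replace $\NE$ by $\top$. Close the resulting gaps in the string by counting, and apply Buss's theorem. This decides whether $v\models\psi^f$.

Third, accept iff every row satisfies $\phi^f$ and, for every occurrence of $\NE$, some row satisfies $\psi^f$ for all disjuncts $\psi$ containing that occurrence. This is a constant-depth test on the bits already computed. By the description of $R(\phi)$ after Definition~\ref{def:req}, it expresses conditions (a) and (b) of Lemma~\ref{lem:main}.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A formula of \PLNE imposes one classical condition on all members of a team, and asks for one witness for each occurrence of $\NE$. All of our upper bounds follow from writing these conditions down. The closure properties on which \cite{aky} relies follow as well. Condition (a) is preserved under subteams and unions, and condition (b) under superteams. So the teams satisfying a formula are closed under unions of nonempty families (union closure), and they include every team lying between two of them (convexity).

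The argument is specific to \PLNE in that each disjunction has a largest candidate split, which can be found one valuation at a time. It does not apply as it stands to inclusion atoms, where discarding one valuation may force others to be discarded, or to a disjunction that requires disjoint subteams. A natural next case is that of the modal extensions of \PLNE \cite{aloni,convex}, to which the authors of \cite{aky} expect many of their results to extend.

\begin{thebibliography}{16}

\bibitem{aloni}
Aloni, M.: Logic and conversation: the case of free choice. Semantics and Pragmatics \textbf{15}(5) (2022)

\bibitem{anttila}
Anttila, A.: Bicompleteness theorems for team logics with the dual negation. arXiv:2410.07067 (earlier title: Further remarks on the dual negation in team logics, 2024)

\bibitem{convex}
Anttila, A., Knudstorp, S.B.: Convex team logics. arXiv:2503.21850 (2025)

\bibitem{aky}
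Anttila, A., Kontinen, J., Yang, F.: Complexity results in team semantics: nonemptiness is not so complex. arXiv:2510.08122 (2025)

\bibitem{bis}
Barrington, D.A.M., Immerman, N., Straubing, H.: On uniformity within $\mathrm{NC}^1$. J. Comput. Syst. Sci. \textbf{41}(3), 274--306 (1990)

\bibitem{buss}
Buss, S.R.: The Boolean formula value problem is in ALOGTIME. In: Proc. STOC 1987, pp. 123--131. ACM (1987)

\bibitem{cook}
Cook, S.A.: The complexity of theorem-proving procedures. In: Proc. STOC 1971, pp. 151--158. ACM (1971)

\bibitem{galliani1}
Galliani, P.: Upwards closed dependencies in team semantics. arXiv:1305.4288 (2013)

\bibitem{galliani2}
Galliani, P.: On strongly first-order dependencies. arXiv:1403.3698 (2014)

\bibitem{hella}
Hella, L., Kuusisto, A., Meier, A., Virtema, J.: Model checking and validity in propositional and modal inclusion logics. J. Log. Comput. \textbf{29}(5), 605--630 (2019)

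\bibitem{hodges}
Hodges, W.: Compositional semantics for a language of imperfect information. Log. J. IGPL \textbf{5}(4), 539--563 (1997)

\bibitem{levin}
Levin, L.A.: Universal sequential search problems. Probl. Inf. Transm. \textbf{9}(3), 265--266 (1973)

\bibitem{luck1}
L\"uck, M.: Axiomatizations of team logics. Ann. Pure Appl. Logic \textbf{169}(9), 928--969 (2018). arXiv:1602.05040

\bibitem{luck2}
L\"uck, M.: On the complexity of team logic and its two-variable fragment. arXiv:1804.04968 (2018)

\bibitem{vaananen}
V\"a\"an\"anen, J.: Dependence Logic. Cambridge University Press (2007)

\bibitem{yangvaananen}
Yang, F., V\"a\"an\"anen, J.: Propositional team logics. Ann. Pure Appl. Logic \textbf{168}(7), 1406--1441 (2017)

\end{thebibliography}

\end{document}
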